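\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\YI}{\mathrm{YI}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\as}{\xrightarrow{\ a.s.\ }}

\begin{document}

\title{\textbf{An elementary proof of consistency in ROC curve analysis for functional markers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a diagnostic marker is a function, its ROC curve is computed from a real-valued index, which is often fitted and evaluated on the same data. Bianco, Boente and Pardo-Fern\'andez used Vapnik--Chervonenkis classes and entropy bounds to show that, for linear and quadratic indexes, the resulting estimators of the ROC curve, of the area under it and of the Youden index are strongly consistent. We derive all their consistency theorems from two deterministic inequalities, the strong law of large numbers and the Glivenko--Cantelli theorem on the real line. One argument serves both types of index, in any dimension. It also shows that their sieve condition can be dropped and that the principal directions may be estimated.
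\end{abstract}

\noindent\textbf{Keywords:} Estimated index; Functional data; ROC curve; Strong consistency; Truncation.

\section{Introduction}

Many diagnostic procedures record a whole curve for each patient. To judge how well such a marker separates diseased from healthy subjects, one reduces the curve to a number through a discriminating index and draws the Receiver Operating Characteristic (ROC) curve of that number. The area under the curve (AUC) and the Youden index are its usual summaries. Good indexes typically involve unknown parameters. Once these are estimated, the index values of different patients are no longer independent, and consistency of the empirical ROC curve requires an argument.

For a directly observed univariate marker, strong uniform consistency was obtained by \citet{HT}. \citet{BBG} treat ROC curves built from regression residuals. The functional case is studied by \citet{BBP}, henceforth BBP. Their Theorem 4.1 transfers consistency from the two estimated distribution functions to the ROC curve and its summaries. Their Theorems 4.2 to 4.4 verify its hypothesis for a multivariate linear index, a functional linear index estimated over a sieve, and a quadratic index. Each verification proves a law of large numbers that is uniform over all candidate indexes, through Vapnik--Chervonenkis (VC) classes and covering numbers, and then proves continuity of the population distribution in the parameter.

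In this paper we prove the four theorems without any uniformity over indexes. We compare the fitted index with the true one on the same observations. On a fixed ball they are uniformly close, and only a small proportion of the sample lies outside a large ball. This reduces the problem to the values of the true index, which are independent real variables. A second inequality then bounds the error of the ROC curve at all points at once.

Both devices have precedents. The first is the inequality behind Slutsky's lemma \citep[Section 20.6]{Cramer}, applied to an empirical distribution. Pairing fitted values with their unobserved counterparts is familiar for regression residuals; see \citet{Freedman}. Closest to our use of it is \citet{MC}, who studies a distance-based functional classifier and brackets the empirical distribution of its scores by shifting by the extreme errors over the whole sample. In our setting those errors need not vanish, since the marker may be unbounded and the estimators come with no rate, and this is why we truncate. The second device, comparing two ROC curves at a common threshold, is used by \citet[Lemma 1]{HK} to bound their L\'evy distance. Our contribution is to show that these elementary steps suffice for the results of BBP, under weaker hypotheses.

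Section \ref{sec:prel} describes the estimators. Section \ref{sec:cons} states the results and relates them to those of BBP, and Section \ref{sec:final} compares the two approaches. The Appendix contains the proofs.

\section{Preliminaries}\label{sec:prel}

\subsection{Basic notions}

Let $\Hs$ be a real separable Hilbert space, possibly $\R^k$. The markers $X_D$ and $X_H$ of the diseased and healthy populations are independent random elements of $\Hs$. Given a measurable index $\Upsilon:\Hs\to\R$, let $F_j$ be the distribution function of $Y_j=\Upsilon(X_j)$, for $j=D,H$. With $F^{-1}(u)=\inf\{t:F(t)\ge u\}$, the quantities of interest are
\begin{gather*}
\ROC(p)=1-F_D\{F_H^{-1}(1-p)\},\qquad 0<p<1,\\
\AUC=\Prob(Y_D>Y_H),\qquad \YI=\sup_{0<p<1}\{\ROC(p)-p\}.
\end{gather*}

For each $j$ we observe the first $n_j$ terms $X_{j,1},\dots,X_{j,n_j}$ of a sequence of independent copies of $X_j$. Limits are taken as $n_D,n_H\to\infty$, with no restriction on their ratio. Let $\wh\Upsilon$ be an estimator of $\Upsilon$, which may depend on both samples, and let $\wh F_j$ be the empirical distribution function of the values $\wh Y_{j,i}=\wh\Upsilon(X_{j,i})$. Replacing $F_j$ by $\wh F_j$ above defines $\wh{\ROC}$, $\wh{\YI}$ and
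\[
\wh{\AUC}=\frac1{n_Dn_H}\,\#\bigl\{(i,\ell):\wh Y_{D,i}>\wh Y_{H,\ell}\bigr\}.
\]

\subsection{Linear and quadratic indexes}

The linear index and its estimator are
\begin{equation}\label{eq:lin}
\Upsilon(x)=\langle\beta_0,x\rangle,\qquad \wh\Upsilon(x)=\langle\wh\beta,x\rangle,
\end{equation}
with $\beta_0,\wh\beta\in\Hs$. For the quadratic index, fix orthonormal $\phi_1,\dots,\phi_k\in\Hs$ and write $Ax=(\langle x,\phi_1\rangle,\dots,\langle x,\phi_k\rangle)^\top$. Then
\begin{equation}\label{eq:quad}
\Upsilon(x)=-(Ax)^\top\Lambda_0Ax+\alpha_0^\top Ax,\qquad
\wh\Upsilon(x)=-(Ax)^\top\wh\Lambda Ax+\wh\alpha^\top Ax,
\end{equation}
with $\Lambda_0,\wh\Lambda\in\R^{k\times k}$ and $\alpha_0,\wh\alpha\in\R^k$. Matrices and operators carry the operator norm.

\section{Consistency results}\label{sec:cons}

Put $\eps_j=\|\wh F_j-F_j\|_\infty$. Of the following assumptions, the first three come from BBP. The fourth is the only property of the fitted index that we use.

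\begin{itemize}
\item[\textbf{A1}] $F_H$ has a density that is positive on all of $\R$.
\item[\textbf{A2}] $F_D$ is continuous.
\item[\textbf{A3}] $\eps_D\as0$ and $\eps_H\as0$.
\item[\textbf{A4}] For every integer $m\ge1$,
$\ \delta_m=\sup_{\|x\|\le m}|\wh\Upsilon(x)-\Upsilon(x)|\as0$.
\end{itemize}

The first result is Theorem 4.1 of BBP.

\begin{theorem}\label{th:roc}
Under \textbf{A1}, \textbf{A2} and \textbf{A3},
\begin{itemize}
\item[a)] $\sup_{0<p<1}|\wh{\ROC}(p)-\ROC(p)|\as0$,
\item[b)] $\wh{\AUC}\as\AUC$,
\item[c)] $\wh{\YI}\as\YI$.
\end{itemize}
\end{theorem}

The main task is to check \textbf{A3} when the index is estimated. The next theorem does so for an index of any form, with no moment conditions.

\begin{theorem}\label{th:index}
If $F_D$ and $F_H$ are continuous, then \textbf{A4} implies \textbf{A3}.
\end{theorem}

\begin{corollary}\label{cor}
Let $F_D$ and $F_H$ be continuous. Consider either the linear index \eqref{eq:lin} with $\|\wh\beta-\beta_0\|\as0$, or the quadratic index \eqref{eq:quad} with $(\wh\Lambda,\wh\alpha)\as(\Lambda_0,\alpha_0)$. Then
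\begin{itemize}
\item[a)] \textbf{A3} is satisfied;
\item[b)] under \textbf{A1}, all three conclusions of Theorem \ref{th:roc} follow.
\end{itemize}
\end{corollary}

The linear case with $\Hs=\R^k$ is Theorem 4.2 of BBP, and the quadratic case is their Theorem 4.4. The linear case with general $\Hs$ contains their Theorem 4.3, which further requires $\wh\beta$ to lie in the span $\Hs_{k_n}$ of the first $k_n$ elements of a fixed basis, where $n=n_D+n_H$ and $k_n/n\to0$. The remarks below concern extensions and are not needed in the proofs.

\begin{remark}\label{rem:sieve}
Since Corollary \ref{cor} needs no sieve, it applies to any strongly consistent $\wh\beta$, whether penalized or expanded in a data-driven basis. Avoiding uniformity also matters in unbalanced designs. The entropy bound in BBP calls for $k_n/n_j\to0$ in each sample, and under $k_n/n\to0$ alone the uniform law over $\Hs_{k_n}$ can fail. Indeed, let $X_D$ be centred Gaussian with injective covariance operator, and take $n_D=k_n=k$ and $n_H=k^2$. The projections of $X_{D,1},\dots,X_{D,k}$ on $\Hs_k$ are almost surely linearly independent, so some $\beta\in\Hs_k$ satisfies $\langle\beta,X_{D,i}\rangle=1$ for all $i\le k$. In that direction, the empirical and true distribution functions at $0$ equal $0$ and $1/2$. Corollary \ref{cor} shows that their theorem is nevertheless true as stated.
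\end{remark}

\begin{remark}\label{rem:dir}
In practice the quadratic rule uses estimated directions $\wh\phi_\ell$, so that $A$ is replaced in $\wh\Upsilon$ by the corresponding operator $\wh A$. Corollary \ref{cor} remains true if $\|\wh\phi_\ell-\phi_\ell\|\as0$ for $\ell\le k$. In that case $\|\wh A-A\|^2\le\sum_{\ell\le k}\|\wh\phi_\ell-\phi_\ell\|^2\as0$, and \textbf{A4} follows from
\[
\delta_m\le m^2\,\|\wh A^*\wh\Lambda\wh A-A^*\Lambda_0A\|+m\,\|\wh A^*\wh\alpha-A^*\alpha_0\|\as0 .
\]
\end{remark}

\begin{remark}\label{rem:A1}
Assumption \textbf{A1} fails for a quadratic index with $\Lambda_0$ definite, because the index is then bounded on one side. This happens for the Gaussian rule $\Lambda_0=\Sigma_D^{-1}-\Sigma_H^{-1}$ when the covariance matrices $\Sigma_j$ of $AX_j$ are proportional and unequal. However, our proof of Theorem \ref{th:roc} uses \textbf{A1} and \textbf{A2} only through the continuity of $F_H$ and property \eqref{eq:rho} below. That property also holds when the law of $Y_D$ is absolutely continuous with respect to that of $Y_H$, by the $\eps$--$\delta$ form of absolute continuity applied to intervals. If the $AX_j$ are nonsingular normal vectors and $\Upsilon$ is not constant, the two laws are equivalent. They are also continuous, since the level sets of a nonconstant polynomial are Lebesgue null. Hence, in that case, Corollary \ref{cor}b) holds without \textbf{A1}.
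\end{remark}

\section{Final Comments}\label{sec:final}

The principal simplification is Theorem \ref{th:index}. One counting inequality replaces the three verifications of \textbf{A3} in BBP, together with the VC lemmas, the covering number bound, the uniform law for function classes and the continuity argument in the parameter. The original proof of Theorem \ref{th:roc} was already short. Ours dispenses with the convergence of empirical quantiles and with the passage from pointwise to uniform convergence, and yields the explicit bound \eqref{eq:one}. As in BBP, strong consistency of the estimated coefficients is a hypothesis, to be checked for each fitting method.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix: Proofs}

We use two limit theorems for independent, identically distributed observations. The relative frequency of a fixed event converges almost surely to its probability (the strong law). The empirical distribution function of real observations converges uniformly to the true one, almost surely (Glivenko--Cantelli). We also use that a bounded, monotone, continuous function on an interval is uniformly continuous.

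\begin{proof}[Proof of Theorem \ref{th:roc}]
a) By \textbf{A1}, $F_H$ is an increasing homeomorphism of $\R$ onto $(0,1)$. So $F_D=g\circ F_H$, where $g=F_D\circ F_H^{-1}$ is bounded, monotone and, by \textbf{A2}, continuous. Uniform continuity of $g$ gives
\begin{equation}\label{eq:rho}
\rho(a)=\sup\bigl\{|F_D(s)-F_D(t)|:\ |F_H(s)-F_H(t)|\le a\bigr\}\longrightarrow0\quad\text{as }a\to0 .
\end{equation}
Fix $0<p<1$, and let $c=F_H^{-1}(1-p)$ and $\wh c=\wh F_H^{-1}(1-p)$. By the definition of a quantile,
\[
\wh F_H(\wh c\,-)\le 1-p\le\wh F_H(\wh c\,).
\]
Since $F_H$ is continuous, the middle term equals $F_H(c)$ and both outer terms are within $\eps_H$ of $F_H(\wh c\,)$. Thus $|F_H(\wh c\,)-F_H(c)|\le\eps_H$, and
\begin{equation}\label{eq:one}
|\wh{\ROC}(p)-\ROC(p)|=|\wh F_D(\wh c\,)-F_D(c)|\le\eps_D+\rho(\eps_H).
\end{equation}
The bound does not depend on $p$, and it tends to zero almost surely by \textbf{A3} and \eqref{eq:rho}.

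b) and c) If $U$ is uniform on $(0,1)$, then $F_H^{-1}(1-U)$ has distribution function $F_H$, so $\int_0^1\ROC(p)\,dp=\int(1-F_D)\,dF_H=\AUC$. This identity needs no continuity, so it also holds for the estimators. Therefore $|\wh{\AUC}-\AUC|$ and $|\wh{\YI}-\YI|$ are both at most the supremum in a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:index}]
Fix $j$. Let $\wt F_j$ be the empirical distribution function of the independent variables $Y_{j,i}=\Upsilon(X_{j,i})$, $i\le n_j$, and let $r_m$ be the proportion of indices $i\le n_j$ with $\|X_{j,i}\|>m$. All the other indices satisfy $|\wh Y_{j,i}-Y_{j,i}|\le\delta_m$. Counting gives, for every $t$,
\[
\wt F_j(t-\delta_m)-r_m\le\wh F_j(t)\le\wt F_j(t+\delta_m)+r_m ,
\]
and consequently
\begin{equation}\label{eq:two}
\eps_j\le\|\wt F_j-F_j\|_\infty+\sup_{t\in\R}\{F_j(t+\delta_m)-F_j(t)\}+r_m .
\end{equation}
Let the sample sizes grow with $m$ fixed. Almost surely, the first term tends to $0$ by the Glivenko--Cantelli theorem, the second tends to $0$ by \textbf{A4} and the uniform continuity of $F_j$, and the third tends to $\Prob(\|X_j\|>m)$ by the strong law. Discarding countably many null sets, we obtain
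\[
\limsup\eps_j\le\Prob(\|X_j\|>m)\qquad\text{for all integers } m\ge1 .
\]
The right-hand side tends to $0$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the Cauchy--Schwarz inequality and $\|Ax\|\le\|x\|$, the linear and quadratic indexes satisfy, respectively,
\[
\delta_m\le m\,\|\wh\beta-\beta_0\|\qquad\text{and}\qquad
\delta_m\le m^2\,\|\wh\Lambda-\Lambda_0\|+m\,\|\wh\alpha-\alpha_0\| .
\]
So \textbf{A4} holds. Theorem \ref{th:index} gives a), and Theorem \ref{th:roc} then gives b).
\end{proof}

\begin{thebibliography}{9}

\bibitem[Bianco et~al.(2020)]{BBG}
Bianco, A.~M., Boente, G., and Gonz\'alez-Manteiga, W. (2020).
A robust approach for ROC curves with covariates. arXiv:2007.00150.

\bibitem[Bianco et~al.(2024)]{BBP}
Bianco, A.~M., Boente, G., and Pardo-Fern\'andez, J.~C. (2024).
ROC curve analysis for functional markers. arXiv:2407.20929.

\bibitem[Cram\'er(1946)]{Cramer}
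Cram\'er, H. (1946).
\emph{Mathematical Methods of Statistics}. Princeton University Press.

\bibitem[Freedman(1981)]{Freedman}
Freedman, D.~A. (1981).
Bootstrapping regression models. \emph{Annals of Statistics}, 9:1218--1228.

\bibitem[Hajek and Kang(2022)]{HK}
Hajek, B. and Kang, X. (2022).
Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. arXiv:2202.01956.

\bibitem[Hsieh and Turnbull(1996)]{HT}
Hsieh, F. and Turnbull, B.~W. (1996).
Nonparametric and semiparametric estimation of the receiver operating characteristic curve. \emph{Annals of Statistics}, 24:25--40.

\bibitem[Mart\'inez-Camblor(2025)]{MC}
Mart\'inez-Camblor, P. (2025).
Using functional information for binary classifications. arXiv:2512.03761.

\end{thebibliography}

\end{document}
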